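# Serving Chain-structured Jobs under Unknown Demand: The Price of a Static Block Placement

Claude

*Autonomous unpublished manuscript*

## Abstract

A server running part of a large model through pipeline parallelism divides its memory between model blocks and caches for ongoing jobs. The best division depends on the demand, which can change faster than blocks can be reloaded. We determine how much is lost by fixing the division once, without knowing the demand, in the memory-bound model of Sun, He and Hou. The benchmark may re-place blocks and migrate jobs at any time for free.

For clusters with many servers of each type, in the limit where caches are small relative to blocks, blocks relative to servers, and servers relative to the model, we find the exact worst-case tradeoff. A latency factor $\alpha\in(1,2]$ costs a throughput factor $\frac{\alpha^2}{4}\big(1+2\ln\frac{\alpha}{2\alpha-2}\big)$, at all loads simultaneously. The two factors are equal at $1.1776\ldots$

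For arbitrary clusters in which every server fits two blocks with their caches, the worst-case loss is $\Theta(\sqrt\gamma)$. Here $\gamma=\Theta(\min\{1+\sigma,1/\varepsilon\})$, $\sigma$ is the block-to-cache size ratio, and $\varepsilon\le 1/2$ is the fraction of extra memory given to the static system. For i.i.d. job sizes of finite variance, a speed-up of $O(\sqrt\gamma)$ makes one static placement constant-competitive in expected total response time on every arrival sequence, without preemption. This order of speed-up is necessary in the worst case.

## 1 Introduction

Large foundation models are often served by chains of GPU servers, each holding a range of the model's layers, or *blocks*. A request occupies cache space on every server of its chain until it finishes, so blocks and caches compete for memory. More blocks per server give shorter chains and faster service. Fewer blocks leave room for more concurrent requests.

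Sun, He and Hou [1] formalized this conflict as *server chain composition*. Their solution reserves $c$ cache slots per block and tunes $c$ to a known arrival rate. They show that the best $c$ changes with that rate, and they leave time-varying demand open. Their own trace is far burstier than a Poisson process, while loading blocks is slow.

This raises a basic design question: *how much can a system gain by adapting its block placement to the demand?* If the gain is large, placement must be controlled online. If it is small, one placement can be chosen in advance. We answer the question with matching upper and lower bounds, against a benchmark for which adaptation is free.

### 1.1 Related Work

**Block placement:** PETALS [2] places blocks heuristically, and Helix [3] solves a mixed-integer program for throughput. The guarantee in [4] holds while concurrency stays below a design limit. The closest work is [1], whose model we use. It proves NP-hardness, gives a greedy placement that is optimal for a restricted problem under homogeneous memory, and bounds the response time of the resulting system. It does not compare that response time with the best achievable one. We reuse its greedy chaining rule and its load balancing policy.

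**Reconfiguration:** PipeLive [5] moves layers between running GPUs and leaves open when to do so. Cheng and Nguyen [6] quantify the value of reassigning GPUs among several models whose demands peak at different times. We study a different source of value, the conflict between blocks and caches within one model.

**Simultaneous optimization:** Seeking one solution that is good for every budget is the theme of approximate majorization [7] and robust matchings [8]. Our notion of universality adapts this idea. Those results do not determine the constants or the dependence on memory found here.

**Load balancing:** With migration, near-minimal speed-up gives constant competitive ratios on heterogeneous machines [9]. Without migration or knowledge of sizes, adversarial job sizes force a polynomial ratio [10]. We allow adversarial arrival times and assume random sizes. Our analysis adapts the potential function of [11, 12].

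### 1.2 Summary of Contributions

1. We find the exact worst-case latency–throughput price of a static placement in the limit of large, fine-grained clusters with heterogeneous server types (Theorem 3.3). An explicit mixture of memory splits attains it. Losing a factor of about $1.178$ in both measures suffices at every load, and no smaller common factor does.

2. For every cluster whose servers each fit two blocks with caches, we give a polynomial-time, demand-oblivious composition that loses $O(\sqrt\gamma)$, and prove a matching worst-case lower bound (Theorem 3.6). The loss is an absolute constant given a fixed fraction of spare memory, or $2L$ servers of each type for a model of $L$ blocks.

3. We convert these results into response time guarantees. For Poisson arrivals and exponential sizes, the policy of [1] preserves the factors up to explicit error terms (Theorem 3.7). For arbitrary arrival times and i.i.d. sizes of finite variance, a new non-preemptive policy with extra speed is constant-competitive against a clairvoyant benchmark (Theorem 3.8).

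**Roadmap.** Section 2 formulates the problem, Section 3 gives the algorithms and guarantees, Section 4 evaluates them numerically, and Section 5 concludes. **Proofs are in Appendix A.2.**

## 2 Problem Formulation

### 2.1 System Model

#### 2.1.1 Abstract Model

A service has $L$ identical blocks of size $s_m$, and a job needs a cache of size $s_c$ for each block. We measure memory in cache slots and put $\sigma:=s_m/s_c$. There are $J$ servers. Server $j$ has memory $M_j$ and takes time

$$t_j(\ell):=\tau^c_j+\tau^p_j\ell$$

to process $\ell\ge1$ blocks of a unit-size job. The coefficients are nonnegative and not both zero, and $t_j(0):=0$. The per-block time $t_j(\ell)/\ell$ is nonincreasing in $\ell$. Servers with the same parameters have the same *type*.

A *placement* gives each server $j$ a set of $m_j$ blocks. A *configuration* is a placement together with a set of jobs, where each block of each job is assigned to a server hosting it. If job $i$ has $\ell_{ij}$ blocks at server $j$, we require

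$$\sigma m_j+\sum_i\ell_{ij}\le M_j\qquad\text{for all }j. \tag{1}$$

Job $i$ has *service time* $T_i:=\sum_jt_j(\ell_{ij})$ and receives work at *rate* $1/T_i$. It finishes when the work received equals its size.

A *composition* is a fixed configuration that also obeys the rules of [1]: each server hosts a contiguous range, and a job stays on a server until the end of that range. Each of its $K$ job positions is a *job server*, and their rates are $\mu_1\ge\dots\ge\mu_K$. A chain of *capacity* $c$ contributes $c$ job servers.

#### 2.1.2 Connection to Large Model Serving

Blocks are transformer layers, caches are KV caches, and $\tau^c_j,\tau^p_j$ are communication and computation times. As in [1], memory is the only contended resource and caches have a fixed size.

Our algorithms output compositions. They are compared with a *reconfiguring system*, which may switch between arbitrary configurations instantly, and may pause and move jobs. Our lower bounds allow the static system any placement and any routing, and use only compositions as competitors.

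### 2.2 Optimization Problems

Let $G(n)$, for real $n\ge0$, be the largest expected total rate of a random configuration with at most $n$ jobs in expectation. Define $G_P$ likewise using only placement $P$. For a composition, let $R(n):=\sum_{k\le n}\mu_k$, interpolated linearly and constant after $K$. These functions are concave, nondecreasing and zero at zero.

The curve $G$ limits every reconfiguring system. If such a system carries jobs of mean size 1 at rate $\lambda$, with steady-state mean response time $T_{\rm opt}$, then Little's law gives

$$\lambda\le G(\lambda T_{\rm opt}). \tag{2}$$

*Design Objective:* A composition is **$(\alpha,\beta)$-universal** if, with $\kappa:=\alpha/\beta$,

$$\beta R(\kappa n)\ge G(n)\qquad\text{for all }n\ge0. \tag{3}$$

A placement $P$ is $(\alpha,\beta)$-universal if (3) holds with $G_P$ in place of $R$.

To read (3), suppose the benchmark carries load $\lambda$ with $\lambda T$ jobs in service. The composition then carries $\lambda/\beta$ with at most $(\lambda/\beta)\alpha T$ jobs in service. Thus $\alpha$ is the loss in latency and $\beta$ the loss in throughput, at every load. When $\alpha=\beta$, speeding up the servers by $\alpha$ removes both losses.

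## 3 Optimized Job Serving

### 3.1 Server Chain Composition

#### 3.1.1 A Separable Bound

Computing the best configuration is hard, but there is a bound that treats each server separately. For $\rho\ge0$, write $f^*(\rho):=\max_{n\ge0}(f(n)-\rho n)$. In particular, $R^*(\rho)=\sum_k(\mu_k-\rho)_+$.

**Lemma 3.1.** (i) Condition (3) holds if and only if $\beta R^*(\rho/\alpha)\ge G^*(\rho)$ for all $\rho\ge0$. The same is true with $G_P$ in place of $R$.

(ii) Every placement $P$ satisfies

$$G_P^*(\rho)\le\sum_{j:\,m_j>0}\frac{M_j-\sigma m_j}{L}\left(\frac{m_j}{L\,t_j(m_j)}-\rho\right)_+,$$

and $G^*=\max_PG_P^*$.

#### 3.1.2 Large Clusters

Call a cluster **$\delta$-fine** if $\sigma\ge1/\delta$, every server has $1/\delta\le M_j/\sigma\le\delta L$, and every type has at least $L/\delta^2$ servers. The number of types and their speeds are unrestricted.

Fix a type with $N$ servers, memory $M$ and time function $t$. Put

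$$w:=\frac M\sigma,\qquad v:=\frac{w}{L\,t(w)},\qquad s:=\sqrt{\frac{\tau^c}{t(w)}}\in[0,1].$$

A server that spends a fraction $x$ of its memory on blocks contributes $(Mv/L)(1-x)(r(x)-\rho/v)_+$ to the bound in Lemma 3.1, where

$$r(x):=\frac{x}{s^2+(1-s^2)x}$$

is its *relative speed*. For $s=0$ we set $r\equiv1$. Define

$$H(\rho):=\max_{0\le x\le1}(1-x)\,(r(x)-\rho)_+ .$$

The maximizing $x$ depends on $\rho$, and hence on the demand. At $\rho=0$ it is $x_0:=s/(1+s)$. We replace this moving choice by one distribution $\pi$ of splits.

For $\alpha\in(1,2]$, let

$$B(\alpha):=\frac{\alpha^2}{4}\Big(1+2\ln\frac{\alpha}{2\alpha-2}\Big)=1+\int_{\alpha/2}^1\frac{(2z-\alpha)^2}{2(\alpha-z)}\,dz. \tag{4}$$

The integral form shows that $B$ decreases to $B(2)=1$.

If $\alpha\ge1+s$, let $\pi$ be the point mass at $x_0$. Otherwise put

$$y(r):=\frac{1-r}{1-(1-s^2)r},\qquad h(z):=\frac{s}{2\,(1-(1-s^2)z)^{3/2}},$$

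so that $y(r(x))=1-x$. Under $\pi$, the relative speed has density $\alpha^2h(\alpha r)/(B(\alpha)y(r))$ on $\big(\frac1{1+s},\frac1\alpha\big]$, and all remaining mass is at $x_0$.

**Lemma 3.2.** The measure $\pi$ is a probability distribution on $[0,1/\alpha]$, and for all $\rho\ge0$,

$$B(\alpha)\int(1-x)\,(r(x)-\rho/\alpha)_+\,d\pi(x)\ge H(\rho).$$

> **Algorithm 1: Mixed Memory Splits.** For each type:
> 1. Round $x\sim\pi$ up to a positive multiple $\hat x$ of $\delta$, obtaining probabilities $\pi_{\hat x}$.
> 2. For each $\hat x$ with $\pi_{\hat x}>0$, set $m=\lceil\hat xw\rceil$ and $g=\lceil L/m\rceil$.
> 3. Build $\lceil(1-2\delta)N\pi_{\hat x}/g\rceil$ disjoint chains of $g$ servers. Each server hosts the next $m$ blocks, and the last hosts the remainder. Give each chain capacity $\lfloor M/m-\sigma\rfloor$.

*Complexity:* Apart from writing out the placement, the algorithm evaluates $O(1/\delta)$ one-dimensional integrals per type.

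*Analysis:* The curve $B$ is the exact worst-case tradeoff as $\delta\to0$.

**Theorem 3.3.** Fix $\alpha\in(1,2]$.

(i) On every $\delta$-fine cluster with $\delta\le(\alpha-1)/20$, Algorithm 1 returns a composition that is

$$\Big((1+\delta)\alpha,\ \big(1+\tfrac{20\delta}{\alpha-1}\big)B(\alpha)\Big)\text{-universal}.$$

(ii) If $\beta<B(\alpha)$ and $\delta$ is small enough, no placement is $(\alpha,\beta)$-universal on a $\delta$-fine cluster of identical servers with $\tau^p=0$.

*Remark:* The equation $B(\alpha)=\alpha$ has the unique root $\alpha^*=1.1776\ldots$ In this limit, free reconfiguration is therefore worth less than an $18\%$ increase in server speed. At the other end of the curve, full throughput costs at most a factor 2 in latency.

#### 3.1.3 Arbitrary Clusters

A small cluster may have only one fast chain, so it cannot hedge by mixing. We now assume only that

$$M_j\ge2(\sigma+1)\qquad\text{for all }j. \tag{5}$$

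To measure the value of spare memory, fix $\varepsilon\in[0,1/2]$ and give the benchmark memories $M_j/(1+\varepsilon)$. Its curve $G_\varepsilon$ replaces $G$ in (2) and (3). The case $\varepsilon=0$ compares identical hardware. We assume that the benchmark can serve a job. Put

$$C:=\lfloor\sigma\rfloor+2,\qquad c_0:=1+\lfloor\varepsilon(\sigma+1)\rfloor,\qquad\gamma:=\frac C{c_0}=\Theta\big(\min\{1+\sigma,1/\varepsilon\}\big).$$

As in [1], let $m_j(c):=\min\{L,\lfloor M_j/(\sigma+c)\rfloor\}$. The shortest service time of a chain of capacity $c$ is

$$T(c):=\min\Big\{\sum_jt_j(\ell_j):\ \sum_j\ell_j=L,\ \ \ell_j\in\{0,\dots,m_j(c)\}\Big\},$$

with value $\infty$ if there is no such chain. Let $u_j:=m_j(C)\ge1$ and $p_j:=t_j(u_j)/u_j$. Call server $j$ *large* if $u_j=L$, and then put $c_j:=\lfloor M_j/L-\sigma\rfloor\ge C$.

*Algorithm:* One chain, the *head*, is optimized exactly. The remaining job servers form the *tail*. Step 4 is the greedy rule of [1] with its parameter fixed at $C$.

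> **Algorithm 2: Head and Tail**, with a rational parameter $\theta\in[1/2,1)$.
> 1. Choose an integer $\hat c\in[c_0,C]$ maximizing $c^\theta/T(c)$.
> 2. Build a chain of capacity $\hat c$ attaining $T(\hat c)$, with at most one server having $0<\ell_j<m_j(\hat c)$. Put that server last.
> 3. Let every large server host all $L$ blocks. Give it a one-server chain of capacity $c_j$, or $c_j-\hat c$ if it is in the head.
> 4. Sort the other servers outside the head by increasing $p_j$. Repeatedly take the shortest prefix with $\sum u_j\ge L$ and make it a chain of capacity $C$.

Step 2 is possible because blocks can be shifted between two partly filled servers, toward the smaller $\tau^p_j$, until one is full or empty. A large server in the head is then necessarily last, so Step 3 respects the chaining rules. For $\theta=1/2$, Step 1 maximizes throughput divided by delay, which is Kleinrock's *power* [13].

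*Complexity:* Dynamic programming finds $T(c)$ in $O(JL^2)$ operations. The maximum in Step 1 occurs at $C$ or at one of the $JL$ values $\lfloor M_j/m-\sigma\rfloor$, since $T(c+1)=T(c)$ elsewhere. The total is $O(J^2L^3)$ operations.

*Analysis:* The first lemma shows that overlapping chains cannot greatly outperform a single chain at low concurrency. The second shows that the tail keeps up at high concurrency.

**Lemma 3.4.** Let $1\le c\le C$ be an integer. If some configuration has $6c$ jobs with service time at most $T$, then $T(c)\le18T$.

**Lemma 3.5.** Let $K_T$ count the tail job servers with service time at most $12T$. Every configuration has at most $16K_T+32C$ jobs with service time at most $T$.

**Theorem 3.6.** Assume (5), and compare with $G_\varepsilon$.

(i) Algorithm 2 is $(\alpha,\beta)$-universal with

$$\alpha=\frac{1440\,\gamma^{\theta}}{1-\theta},\qquad\beta=\frac{1440\,\gamma^{1-\theta}}{1-\theta}.$$

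(ii) If every type has at least $2L$ servers, it is $(576,576)$-universal.

(iii) For all $\sigma$, $\varepsilon$ and $\alpha\ge1$, there is a two-server cluster satisfying (5) on which every $(\alpha,\beta)$-universal placement has $\alpha\beta\ge\gamma/24$.

*Remark:* The best worst-case value of $\alpha=\beta$ is thus $\Theta(\sqrt\gamma)$. It is $\Theta(\sqrt{1+s_m/s_c})$ on identical hardware, and $O(1/\sqrt\varepsilon)$ with spare memory, whatever the model. The constants in this theorem are not optimized.

### 3.2 Load Balancing

Fix an $(\alpha,\beta)$-universal composition. Neither policy below knows the demand, and neither interrupts or moves a running job.

#### 3.2.1 Stationary Demand

The policy JFFC of [1], adapted from [14], sends each arrival to the fastest free job server. If none is free, the job joins a central FCFS queue.

**Theorem 3.7.** Let arrivals be Poisson and sizes exponential with mean 1. Suppose a reconfiguring system has steady-state mean response time $T_{\rm opt}<\infty$ at rate $\lambda$. For $\eta\in(0,1)$, the mean response time of JFFC at rate $\lambda':=(1-\eta)\lambda/\beta$ is at most

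$$\frac{\alpha T_{\rm opt}}{1-\eta}+\frac1{\lambda'}+\frac2\eta\Big(\frac1{\mu_K}+\frac2{\eta\lambda'}\Big)e^{-\eta^2\lambda'/(4\mu_1)}.$$

The additive terms vanish when the demand and the cluster grow with fixed server types.

#### 3.2.2 Arbitrary Demand

JFFC can leave a job on a very slow chain after a brief burst. The next policy uses a slow chain only when the backlog persists. Fix $\eta\in(0,1]$ and run the servers at speed $(1+\eta)^3\beta$. Put $\nu_k:=(1+\eta)^2\beta\mu_k$, so job server $k$ works at rate $(1+\eta)\nu_k$.

> **Algorithm 3: Paced Release.**
> 1. Arrivals join a central queue, whose length is $X(t)$.
> 2. Job server $k$ has an independent Poisson clock of rate $\nu_k$. If $X\ge k$ when it rings, the first queued job moves to the private queue of $k$.
> 3. Each job server serves its private queue in FCFS order.

All queues are held by the orchestrator, so waiting jobs use no cache.

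**Theorem 3.8.** Fix any finite sequence of arrival times. Let sizes be i.i.d. with mean 1 and second moment $S<\infty$. The expected total response time of Algorithm 3, at speed $(1+\eta)^3\beta$, is at most

$$\frac{3S(S+2\kappa)}{\eta^2}$$

times that of any unit-speed reconfiguring system, even one that knows all arrival times and sizes in advance.

**Corollary 3.9.** In the settings of Theorems 3.6 and 3.8, Algorithms 2 and 3 are $9S^2$-competitive at speed $O(\sqrt\gamma)$. Conversely, let $\psi,\chi\ge1$. If every cluster satisfying (5) has a static placement and a policy that are $\chi$-competitive at speed $\psi$ for unit-size jobs, then $\psi^2\chi\ge\gamma/24$.

*Remark:* On $\delta$-fine clusters, Theorem 3.3 with $\alpha=2$ reduces the required speed to $(1+\eta)^3(1+20\delta)$, with ratio $O(S^2/\eta^2)$.

## 4 Performance Evaluation

The values below are computed from the formulas. We ran no experiments.

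*Value of mixing:* Consider identical servers with $\tau^p=0$ as $\delta\to0$. A single reservation parameter $c$ gives every server the same split $x$. Universality then requires $x\ge1/\alpha$ and $\beta\ge1/(4x(1-x))$. This gives the last row below, whose balanced point is $\alpha=\beta=4/3$.

| Latency factor $\alpha$ | 1.1 | 1.178 | 1.25 | 1.5 | 2 |
|---|---|---|---|---|---|
| Optimal throughput factor $B(\alpha)$ | 1.334 | 1.177 | 1.106 | 1.019 | 1 |
| Best with a single split | 3.025 | 1.949 | 1.563 | 1.125 | 1 |

*A finite instance:* The error terms of Theorem 3.3 are not small for models with about a hundred blocks, but Lemma 3.1 applies to any cluster. Take the BLOOM parameters of [1], $L=70$ and $\sigma=12$, with $N$ servers of 40 GB, so $M\approx363.6$. Let $\tau^c=1$ and $\tau^p=0$, and let $N$ be a multiple of 4.

Every job needs at least three servers, so $G^*(1/3)=0$. Lemma 3.1 gives $G^*(0)\le NM^2/(4\sigma L^2)<0.563N$. By convexity, $G^*(\rho)\le0.563N(1-3\rho)_+$. Four-server chains of capacity 8 fit in memory and give $R^*(\rho)=2N(1/4-\rho)_+$. This composition is therefore $(4/3,\,1.13)$-universal.

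## 5 Conclusion

The best block placement depends on the demand, but the cost of ignoring that dependence can be characterized. It is given by the curve $B$ in the limit of large, fine-grained clusters. It is $\Theta(\sqrt\gamma)$ in the worst case over clusters whose servers fit two blocks with caches, and a constant given spare memory or enough servers of each type.

These results concern one model with fixed cache sizes and fixed mean service parameters. Changes in the mix of models or request lengths, which motivate [5, 6], are not covered. The exact constant for large clusters of coarse-grained servers also remains open.

## A Appendix

### A.1 Notation

| Notation | Description |
|---|---|
| $L,\ \sigma$ | number of blocks; block size in cache slots |
| $M_j,\ t_j(\ell)$ | memory and time function of server $j$ |
| $G,\ G_P,\ R$ | rate curves of the benchmark, a placement and a composition |
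| $\alpha,\ \beta,\ \kappa$ | latency factor, throughput factor and $\alpha/\beta$ |
| $C,\ c_0,\ \gamma$ | tail capacity, least head capacity and $C/c_0$ |
| $u_j,\ p_j$ | block count and per-block time of server $j$ at capacity $C$ |

### A.2 Supporting Proofs

**Proof of Lemma 3.1.** (i) Each curve $f$ is concave, nondecreasing, bounded and piecewise linear, so $f(n)=\min_{\rho\ge0}(\rho n+f^*(\rho))$. One curve therefore dominates another exactly when its transform does. The transform of $n\mapsto\beta R(\kappa n)$ is $\beta R^*(\rho/\alpha)$, and likewise for $G_P$.

(ii) Removing jobs preserves feasibility. Hence $G_P^*(\rho)$ is the maximum of $\sum_i(1/T_i-\rho)_+$ over configurations on $P$, and $G^*=\max_PG_P^*$. Since $\ell_{ij}\le m_j$,

$$T_i\ge\sum_{j:\,m_j>0}\frac{\ell_{ij}}L\cdot\frac{L\,t_j(m_j)}{m_j}.$$

The weights $\ell_{ij}/L$ sum to one, and $z\mapsto(1/z-\rho)_+$ is convex and nonincreasing. Apply Jensen's inequality, sum over $i$, and use (1). ∎

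**Proof of Lemma 3.2.** Put $r_0:=r(x_0)=1/(1+s)$. Note that $1-x_0=r_0$.

*Computing $H$.* Let $0<s<1$ and $0\le\rho\le1$. Put $b=1-s^2$, $D=1-b\rho$ and $q=1-br$. Then

$$y(r)(r-\rho)=\frac{D+s^2-q-s^2D/q}{b^2}.$$

The maximum is at $q=s\sqrt D\in[s^2,D]$, so $H(\rho)=(\sqrt D-s)^2/b^2$. For $s=1$, $H(\rho)=(1-\rho)^2/4$. In both cases $H(1)=H'(1)=0$ and $H''=h$. Thus for $s>0$ and all $\rho\ge0$,

$$H(\rho)=\int_0^1(z-\rho)_+h(z)\,dz. \tag{6}$$

For every $s$, including $s=0$, the function $H$ is convex, vanishes on $[1,\infty)$, and has $H(0)=r_0^2$.

*Case $\alpha\ge1+s$.* Convexity and $r_0\ge1/\alpha$ give

$$H(\rho)\le r_0^2(1-\rho)_+\le(1-x_0)(r_0-\rho/\alpha)_+.$$

This suffices because $B(\alpha)\ge1$.

*Case $\alpha<1+s$.* Put $z_0:=\alpha r_0<1$. Define a measure $\omega$ on relative speeds. For $z\in(z_0,1]$, it puts mass $h(z)\,dz/y(z/\alpha)$ at $z/\alpha$. At $r_0$ it has an atom of mass $(\alpha r_0^2)^{-1}\int_0^{z_0}zh(z)\,dz$.

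For $z\le z_0$ we have $(z-\rho)_+\le(z/z_0)(z_0-\rho)_+$. So (6) gives

$$\int y(r)(\alpha r-\rho)_+\,d\omega(r)\ge H(\rho). \tag{7}$$

To bound the total mass $|\omega|$, use $\int_0^1zh(z)\,dz=r_0^2$ and the identity

$$\frac1{y(r)}-(1+s)^2r=\frac{((1+s)r-1)^2}{1-r}.$$

Writing $r=z/\alpha$, these give

$$|\omega|=\frac1\alpha+\int_{z_0}^1h(z)\frac{((1+s)r-1)^2}{1-r}\,dz.$$

On this range, $h(z)\le1/(2s^2)$ and

$$0\le\frac{(1+s)r-1}s=r-\frac{1-r}s\le2r-1.$$

Also $z_0\ge\alpha/2$. Therefore, by (4),

$$|\omega|\le\frac1\alpha+\int_{\alpha/2}^1\frac{(2r-1)^2}{2(1-r)}\,dz=\frac{B(\alpha)}\alpha.$$

So $\pi$ is $(\alpha/B(\alpha))\,\omega$ plus a nonnegative atom at $r_0$, and (7) proves the inequality.

Finally, the support lies in $[0,1/\alpha]$ in both cases, because $x\le r(x)$ and $x_0\le1/2$. ∎

**Proof of Theorem 3.3.** We first bound the rounding loss. Suppose $\hat x>0$, $x\le\hat x\le x+\delta$ and $x+3\delta<1$. Put $m=\lceil\hat xw\rceil$, $g=\lceil L/m\rceil$ and $c=\lfloor M/m-\sigma\rfloor$. Fineness gives $x\le m/w\le x+2\delta$ and $m\le w\le\delta L$. Hence $g\le(1+\delta)L/m$, and

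$$cm\ge M-\sigma m-m\ge M(1-x-3\delta)>0.$$

The chain takes time at most $g\,t(m)$. Its rate $\mu$ and capacity $c$ thus satisfy

$$\mu\ge\frac{v\,r(x)}{1+\delta},\qquad\frac cg\ge\frac{M(1-x-3\delta)}{(1+\delta)L}. \tag{8}$$

(i) There are at most $2/\delta$ values of $\hat x$, and $g\le L$. The algorithm therefore uses at most $(1-2\delta)N+2L/\delta\le N$ servers of each type.

On the support of $\pi$ we have $1-x\ge(\alpha-1)/2$. So (8) applies, and $1-x-3\delta\ge(1-x)(1-6\delta/(\alpha-1))$. Put

$$\varphi:=\frac{(1-2\delta)\big(1-\frac{6\delta}{\alpha-1}\big)}{(1+\delta)^2}\ge1-\frac{10\delta}{\alpha-1}.$$

By (8), Lemma 3.2 and Lemma 3.1(ii), in that order,

$$\begin{aligned}R^*\Big(\frac\rho{(1+\delta)\alpha}\Big)&\ge\varphi\sum_{\rm types}\frac{NMv}L\int(1-x)\Big(r(x)-\frac\rho{v\alpha}\Big)_+d\pi\\&\ge\frac\varphi{B(\alpha)}\sum_{\rm types}\frac{NMv}LH(\rho/v)\ \ge\ \frac\varphi{B(\alpha)}G^*(\rho).\end{aligned}$$

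Since $1/\varphi\le1+20\delta/(\alpha-1)$, Lemma 3.1(i) gives the claim.

(ii) Here $r(x)=x$. Put $\Lambda:=NMv/L$. For $\rho\in[0,1]$, form $\lfloor N/g\rfloor$ chains with $x=\hat x=(1+\rho)/2$. By (8),

$$G^*(v\rho)\ge\Lambda\big((1-\rho)^2/4-O(\delta)\big)$$

uniformly in $\rho$. If $x+3\delta\ge1$, this bound is trivial.

Let $P$ be $(\alpha,\beta)$-universal, and let $\pi_P$ be the empirical distribution of its splits $m_j/w$. Lemma 3.1 gives

$$\frac\beta\alpha\int(1-x)(\alpha x-\rho)_+\,d\pi_P(x)\ge\frac{(1-\rho)^2}4-O(\delta),\qquad0\le\rho\le1. \tag{9}$$

Define $f$ by $f(\alpha x)=1/(1-x)$ for $x\in[1/2,1/\alpha]$, extended by its tangents on both sides. Then $f(\alpha x)=4x$ for $x\le1/2$. Since tangents lie below the convex function $1/(1-x)$, we have $(1-x)f(\alpha x)\le1$ on $[0,1]$.

The function $f$ is convex and increasing, vanishes at zero, and is linear beyond 1. Hence $f(z)=\int(z-\rho)_+\,d\Omega(\rho)$ for a finite nonnegative measure $\Omega$ on $[0,1]$ that depends only on $\alpha$.

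Integrate (9) against $\Omega$. The left side is at most $\beta/\alpha$. Since $(1-\rho)^2/4=\frac12\int_0^1(z-\rho)_+\,dz$, the main term on the right is

$$\frac12\int_0^1f(z)\,dz=\frac\alpha2\Big(\frac12+\ln\frac\alpha{2\alpha-2}\Big)=\frac{B(\alpha)}\alpha.$$

Thus $\beta\ge B(\alpha)-O_\alpha(\delta)$. ∎

The next three proofs use two facts. First, since $\sigma+C\le2(\sigma+1)$, any integer $\ell\le L$ with $\ell(\sigma+1)\le M_j$ satisfies

$$\ell\le2u_j+1\le3u_j. \tag{10}$$

Second, whenever $u\ge1$ and $1\le\ell\le3u$,

$$\frac{t_j(\ell)}\ell\ge\frac{t_j(3u)}{3u}\ge\frac{t_j(u)}{3u}. \tag{11}$$

**Proof of Lemma 3.4.** Keep only those $6c$ jobs, and remove all unused blocks and servers. Then $m_j(\sigma+1)\le M_j$, so $m_j\le3u_j$. Let $A_j:=\sum_i\ell_{ij}$, and let $n_j$ count the jobs using server $j$. Call $j$ *dense* if $A_j\ge cm_j$.

A dense server has $m_j\le m_j(c)$ by (1). It also has $n_j\ge c$, because $A_j\le n_jm_j$. Consequently

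$$c\sum_{j\text{ dense}}t_j(m_j)\le\sum_j(n_j\tau^c_j+A_j\tau^p_j)\le6cT.$$

Let $D$ be the number of blocks hosted by no dense server. The dense servers supply at least $L-D$ blocks at capacity $c$, in total time at most $6T$. If $D=0$, we are done.

Otherwise put $u_j':=\min\{u_j,D\}$ and $p_j':=t_j(u_j')/u_j'$. Let $\ell_{ij}'$ count the blocks among these $D$ that job $i$ processes at $j$. Then $\ell'_{ij}\le3u_j'$, so (11) gives $\sum_j\ell_{ij}'p_j'\le3T$.

Each job therefore processes at least $D/2$ of these blocks in the set $\mathcal S$ of non-dense servers with $p_j'\le6T/D$. Summing over jobs,

$$3cD\le\sum_{j\in\mathcal S}A_j\le c\sum_{j\in\mathcal S}m_j\le3c\sum_{j\in\mathcal S}u_j.$$

It follows that $\sum_{j\in\mathcal S}u_j'\ge D$. A minimal subset with this property supplies fewer than $2D$ blocks, and so takes time at most $12T$. Its servers have $u_j'\le m_j(c)$. Add the dense servers and trim the total to $L$ blocks. This gives $T(c)\le18T$. ∎

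**Proof of Lemma 3.5.** Suppose $n$ jobs have service time at most $T$. By (10) and (11), each satisfies

$$\sum_j\ell_{ij}p_j\le3T. \tag{12}$$

So each has at least $L/2$ blocks in $\mathcal S:=\{j:p_j\le6T/L\}$, and $nL/2\le\sum_{j\in\mathcal S}M_j$.

A non-large server has $M_j<(u_j+1)(\sigma+C)\le4Cu_j$. A large server has $M_j<L(\sigma+c_j+1)\le2Lc_j$. Hence

$$n\le\frac{8C}L\sum_{j\in\mathcal S\text{ non-large}}u_j+4\sum_{j\in\mathcal S\text{ large}}c_j.$$

The non-large servers of $\mathcal S$ outside the head form a prefix of the order in Step 4. Suppose this prefix contains $g$ complete chains. Each has $\sum u_j<2L$, and hence service time at most $12T$. The rest of the prefix has $\sum u_j<L$.

The non-large head servers have $\sum u_j\le2L$, because all but at most one of them have $u_j\le m_j(\hat c)=\ell_j$. The first sum above is thus at most $2Lg+3L$.

The large servers of $\mathcal S$ provide $K'\ge\sum c_j-C$ tail job servers, each with time at most $6T$. Therefore

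$$n\le16Cg+4K'+28C\le16K_T+32C.\qquad∎$$

**Proof of Theorem 3.6.** (i) Put $\kappa=\gamma^{2\theta-1}\ge1$. Since $R$ is concave and nondecreasing, it suffices to show that every benchmark configuration with $n$ jobs has total rate at most $\beta R(\kappa n)$. Order its jobs so that $T_1\le\dots\le T_n$. Call job $i$ *fast* if $K_{T_i}<C$.

If $i$ is not fast, Lemma 3.5 gives $i\le48K_{T_i}$. Then $1/T_i\le12\mu_{\lceil i/48\rceil}$. These jobs have total rate at most $576R(n)$.

If $i$ is fast, Lemma 3.5 gives $i<48C$. Put $\hat\mu:=1/T(\hat c)$ and $F:=\hat c^{\,\theta}\hat\mu$, so $1/T(c)\le F/c^\theta$ for $c_0\le c\le C$. We bound the total rate of the fast jobs in two ways.

First, the benchmark's memory limit gives

$$\ell_{ij}(\sigma+c_0)\le\ell_{ij}(1+\varepsilon)(\sigma+1)\le M_j.$$

Thus $T_i\ge T(c_0)$, and $1/T_i\le F/c_0^\theta\le\gamma^\theta\hat\mu$. The fast jobs have total rate at most $n\gamma^\theta\hat\mu$.

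Second, every fast job has $1/T_i\le18F(48/i)^\theta$. For $i<6c_0$, this follows from $1/T_i\le F/c_0^\theta$. For $i\ge6c_0$, apply Lemma 3.4 with $c=\min\{C,\lfloor i/6\rfloor\}$, which is at least $\max\{c_0,i/48\}$. Summing over $i<48C$ gives at most

$$\frac{864FC^{1-\theta}}{1-\theta}\le\beta_0\,\hat c\,\hat\mu,\qquad\beta_0:=\frac{864\gamma^{1-\theta}}{1-\theta}.$$

Since $\beta_0\kappa\ge\gamma^\theta$, the two bounds show that the fast jobs have total rate at most

$$\beta_0\min\{\kappa n,\hat c\}\,\hat\mu\le\beta_0R(\kappa n).$$

The rate of all jobs is therefore at most $(\beta_0+576)R(\kappa n)\le\beta R(\kappa n)$.

(ii) Let $p:=\min_jp_j$. By (12), every job has $T_i\ge Lp/3$. The head uses at most $L$ servers, so at least $L$ servers of a type attaining $p$ remain outside it. Whether they are large or not, the tail has at least $C$ job servers with time at most $2Lp\le6T_i$. No job is fast, and the total rate is at most $576R(n)$.

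(iii) Take $L=6$ and two servers with $\tau^p_j=0$ and

$$M_1=6(1+\varepsilon)(\sigma+1),\quad\tau^c_1=1,\qquad M_2=M_1/2,\quad\tau^c_2=3\alpha-1.$$

The benchmark can serve one job at rate 1 on server 1. It can instead put four blocks on server 1 and two on server 2. This chain has time $3\alpha$ and capacity $\lfloor(\sigma+3)/2\rfloor\ge(\sigma+1)/2$, so its total rate is at least $(\sigma+1)/(6\alpha)$.

Under any placement $P$, server 2 can process at most four blocks of a job.

If server 1 does not host all six blocks, every job uses both servers. Then $\beta G_P(\alpha/\beta)\le1/3<G_\varepsilon(1)$, so $P$ is not universal.

If server 1 hosts all six, it has at most $6(1+\varepsilon(\sigma+1))$ cache slots. A job either uses six of them at rate 1, or uses at least two at rate $1/(3\alpha)$. Each slot thus yields rate at most $1/6$, and $G_P\le1+\varepsilon(\sigma+1)$. Universality requires

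$$\alpha\beta\ge\frac{\sigma+1}{6(1+\varepsilon(\sigma+1))}\ge\frac\gamma{24},$$

where the last step uses $C\le2(\sigma+1)$ and $1+\varepsilon(\sigma+1)\le2c_0$. ∎

**Proof of Theorem 3.7.** Put $n:=\min\{K,\lceil\kappa\lambda T_{\rm opt}\rceil\}$. By (2) and (3), $R(n)\ge\lambda/\beta=\lambda'/(1-\eta)$. JFFC is ergodic whenever the arrival rate is below $\sum_k\mu_k$ [1], so it has a steady state. Break ties between job servers by index.

Let $I$ count the idle job servers among the first $n$, and let $Q$ be the queue length. Then $IQ=0$. Put $q_i:=\Pr(I-Q=i)$.

The quantity $I-Q$ changes in unit steps. It decreases only at arrivals, and it increases at every completion on the first $n$ job servers. Flow balance across the cut between $i-1$ and $i$ gives

$$q_{i-1}\big(R(n)-(i-1)_+\mu_1\big)\le\lambda'q_i.$$

Let $d:=\lfloor\eta R(n)/(2\mu_1)\rfloor+1$. For $i\le d$,

$$q_{i-1}\le\frac{1-\eta}{1-\eta/2}\,q_i\le(1-\eta/2)\,q_i.$$

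Put $\xi:=(1-\eta/2)^d\le e^{-\eta^2\lambda'/(4\mu_1)}$. Summing the geometric bounds gives $\Pr(I=0)\le2\xi/\eta$ and $\mathbb EQ\le4\xi/\eta^2$.

A job is served outside the first $n$ job servers only if $I=0$ when it arrives. Poisson arrivals see time averages, so the mean number of such jobs in service is at most $2\lambda'\xi/(\eta\mu_K)$. The mean number in the system is thus at most

$$n+\frac{2\lambda'\xi}{\eta\mu_K}+\frac{4\xi}{\eta^2}.$$

Divide by $\lambda'$ and use $n\le\kappa\lambda T_{\rm opt}+1$. ∎

**Proof of Theorem 3.8.** Suppose there are $n$ jobs. Let $N(t)$ be the expected number of jobs in the benchmark at time $t$. Its expected total response time is $F_{\rm opt}=\int N(t)\,dt$, which we may assume finite.

Put $V:=(1+\eta)^2\beta R$. The central queue loses a job at rate $V(X)$, and (3) gives $G(z)\le V(\kappa z)/(1+\eta)^2$.

*Step 1: the benchmark's backlog.* Let $\zeta$ denote a job size. Put $\Theta:=S/(2\eta)$ and $q:=\mathbb E\min\{\zeta,\Theta\}$. Since $(\zeta-\Theta)_+\le\zeta^2/(4\Theta)$, we have $q\ge1-\eta/2\ge1/(1+\eta)$.

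If $a_i(t)$ is the work that the benchmark has given job $i$, define

$$W(t):=\frac1q\,\mathbb E\sum_{i\text{ arrived}}\big(\min\{\zeta_i,\Theta\}-a_i(t)\big)_+.$$

This deterministic function jumps by exactly 1 for each arrival and is Lipschitz between arrivals. The benchmark's expected total rate is at most $G(N(t))$. Hence, almost everywhere,

$$0\le-W'\le\frac{V(\kappa N)}{1+\eta},\qquad0\le W\le\frac{\Theta N}q\le\frac{SN}\eta. \tag{13}$$

*Step 2: the central queue.* Put $Z:=X-W$, which arrivals leave unchanged. Define

$$\Phi(z):=\int_0^{z_+}\frac u{V(u)}\,du.$$

The integrand is nondecreasing because $V$ is concave. For $z>0$, monotonicity and concavity also give $zV(y)/V(z)\le\max\{z,y\}$. By (13), between releases $\Phi(Z)$ grows at rate at most $(Z_++\kappa N)/(1+\eta)$.

Since $X\ge Z$, releases decrease $\Phi(Z)$ at expected rate

$$V(X)\big(\Phi(Z)-\Phi(Z-1)\big)\ge(Z-1)_+\ge Z_+-\mathbf 1\{X\ge1\}.$$

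The potential starts at zero and is nonnegative. Integrating its drift gives

$$\eta\,\mathbb E\!\int Z_+\,dt\le\kappa F_{\rm opt}+(1+\eta)\,\mathbb E\!\int\mathbf 1\{X\ge1\}\,dt.$$

Clock 1 removes a job at rate $\nu_1$ whenever $X\ge1$, so the last expectation is at most $n/\nu_1$. No benchmark job runs faster than $G(1)\le\kappa\nu_1/(1+\eta)^2$, so $n/\nu_1\le\kappa F_{\rm opt}/(1+\eta)^2$. Thus $\mathbb E\int Z_+\,dt\le2\kappa F_{\rm opt}/\eta$. Together with $X\le Z_++W$ and (13), this yields

$$\mathbb E\!\int X\,dt\le\frac{2\kappa+S}\eta F_{\rm opt}. \tag{14}$$

*Step 3: the private queues.* Let $n_k$ count the jobs released to job server $k$. Then $\mathbb En_k=\nu_k\,\mathbb E\int\mathbf 1\{X\ge k\}\,dt$, and so

$$\sum_k\frac{\mathbb En_k}{\nu_k}\le\mathbb E\!\int X\,dt. \tag{15}$$

Let $Y_k(t)$ be the time needed to clear the work at $k$. Let $D_k$ be the total waiting time in its private queue, which has finite mean. A job released at time $t$ waits $Y_k(t-)$, and releases occur at rate at most $\nu_k$. Therefore $\mathbb ED_k\le\nu_k\,\mathbb E\int Y_k\,dt$.

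A job with wait $d$ and service duration $b$ contributes $db+b^2/2$ to $\int Y_k\,dt$. Its size is independent of its assignment and of its wait. Hence

$$\mathbb E\!\int Y_k\,dt=\frac{\mathbb ED_k}{(1+\eta)\nu_k}+\frac{S\,\mathbb En_k}{2(1+\eta)^2\nu_k^2}.$$

Combining the two relations gives $\mathbb ED_k\le S\,\mathbb En_k/(2\eta\nu_k)$. The expected total service duration at $k$ is at most $\mathbb En_k/\nu_k$.

By (15), the expected total response time is at most $(2+S/(2\eta))\,\mathbb E\int X\,dt$. Since $S\ge1\ge\eta$, the factor is at most $3S/\eta$, and (14) completes the proof. ∎

**Proof of Corollary 3.9.** For the upper bound, take $\theta=1/2$ and $\eta=1$. Then $\kappa=1$, the speed is $8\beta=O(\sqrt\gamma)$, and the ratio is $3S(S+2)\le9S^2$.

For the converse, use the cluster from the proof of Theorem 3.6(iii) with $\alpha=\psi\chi$. If server 1 does not host all six blocks, a single job takes time $3\chi$, while the benchmark takes time 1. So server 1 must host all six, and the static system's total rate is at most $\psi(1+\varepsilon(\sigma+1))$.

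Release $\lfloor(\sigma+3)/2\rfloor$ jobs every $3\alpha$ time units. The benchmark's total response time is linear in the number of batches. The static system's is at least quadratic unless

$$\psi\big(1+\varepsilon(\sigma+1)\big)\ge\frac{\sigma+1}{6\psi\chi}.$$

This inequality implies $\psi^2\chi\ge\gamma/24$. ∎
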